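# ON THE FIXED POINTS OF AVERAGES OF METRIC PROJECTIONS IN NEARLY HILBERTIAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iusem and De Pierro proved two facts about a convex combination of projections on closed convex sets in a Hilbert space. Its fixed points, if there are any, form an intersection of translates of the sets. They have no interior when the sets have no common point. We study how far these facts extend to other norms. Among smooth, strictly convex, reflexive spaces, the first holds exactly in Hilbert spaces and in planes. The second holds for all strictly convex norms in finite dimension and in $\ell_p$, $1<p<\infty$. It fails for suitable uniformly convex and uniformly smooth norms on $\ell_2$ arbitrarily close to the usual one: an average of the projections on affine subspaces with empty intersection can even be the identity. For $0<\delta\le 1/4$, the least number of closed convex sets for which this occurs, over all weights and all strictly convex norms within a factor $1+\delta$ of a Hilbert norm, lies between $2/\delta+2$ and $2/\delta+5$.

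**Key words and phrases:** Metric projections, inconsistent convex systems, simultaneous projections, sums of idempotents.

**Classification:** 41A65, 46B20, 47H10, 90C25

## 1. Introduction

Let $X$ be a real, reflexive, strictly convex Banach space. Let $C_1,\dots,C_m$ be nonempty closed convex subsets of $X$, with intersection $C$. Every $x\in X$ has a unique nearest point $P_ix$ in $C_i$. For positive weights $\lambda_1,\dots,\lambda_m$ with sum one, put

$$Px=\sum_{i=1}^m\lambda_iP_ix,\qquad y_i(x)=x-P_ix. \tag{1}$$

The object of this paper is the set

$$F(\lambda)=\{x:Px=x\}=\Big\{x:\sum_{i=1}^m\lambda_iy_i(x)=0\Big\}. \tag{2}$$

For a Hilbert space, Iusem and De Pierro [9, Theorems 1 and 2] showed that

$$z\in F(\lambda)\ \Rightarrow\ F(\lambda)=\bigcap_{i=1}^m\big(C_i+y_i(z)\big), \tag{3}$$

$$C=\emptyset\ \Rightarrow\ F(\lambda)\text{ has empty interior}. \tag{4}$$

Their argument rests on the equality of $F(\lambda)$ with the set $G(\lambda)$ of weighted least squares solutions, the minimizers of $\sum\lambda_i\|y_i(x)\|^2$. The analogues of (3) and (4) for $G(\lambda)$ need only strict convexity. However, the possible limits of the simultaneous projection method $x^{k+1}=Px^k$ are described by $F(\lambda)$, and outside Hilbert space the two sets may differ.

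The Hilbert space theory has been developed much further; see [5,6] and the survey [8]. In Banach spaces there is a good theory for averages of linear projections of norm one [2,14]. In a strictly convex space, such an average fixes only the common points of the ranges. Metric projections need not be nonexpansive, and they behave differently. Stiles [15] showed that, in dimension at least three, von Neumann's theorem on alternating projections characterizes Hilbert space; see also [3]. We know of no earlier study of (3) or (4) for metric projections in other norms.

Section 2 deals with arbitrary convex sets and contains three results.

i) If $X$ is also smooth, (3) holds for all systems if and only if $X$ is a Hilbert space or a plane.

ii) Statement (4) holds in finite dimension, in $\ell_p$ ($1<p<\infty$), for finite systems of linear inequalities, and for two sets.

iii) If the norm is within a factor $1+\delta$ of a Hilbert norm, then $C=\emptyset$ and $F(\lambda)=X$ can hold together only when $m\ge 2/\delta+2$.

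Section 3 gives examples made of affine subspaces of $\ell_2$, under uniformly convex and uniformly smooth norms within a factor $1+\delta$ of the usual one. For every $\delta>0$, five subspaces suffice to violate (4). Our main result is that the extreme situation in iii) does occur, and that the bound in iii) is exact up to an additive constant. For $0<\delta\le1/4$, there are such a norm and fewer than $2/\delta+5$ affine subspaces with empty intersection for which every point of the space is fixed by $P$.

The examples use idempotents with zero sum. Pearcy and Topping [13] wrote every operator on an infinite dimensional Hilbert space as a sum of five idempotents. Bart, Ehrhardt and Silbermann [4] showed that a nontrivial zero sum in a Banach algebra needs at least five terms, and that five are enough. We must make all the idempotents come from metric projections for a single norm. This requires control of their sizes and mutual position, so we give the construction in full.

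Throughout, $|\cdot|$ denotes a Hilbert norm or the associated operator norm, and $\langle\cdot,\cdot\rangle$ an inner product or a duality pairing. A norm on a Hilbert space has *distortion at most* $D$ if, after multiplication by a constant, it satisfies $|x|\le\|x\|\le D|x|$. Such a multiplication does not affect the $P_i$.

## 2. Results on $F(\lambda)$ for arbitrary convex sets

We first record three standard facts. For $c\in C_i$,

$$\|y_i(x)\|\le\|y_i(x)+t(P_ix-c)\|\qquad(t\ge0). \tag{5}$$

For $t\le1$ this follows from the definition of $P_i$, and for $t>1$ from convexity of the norm. It implies

$$y_i\big(P_ix+t\,y_i(x)\big)=t\,y_i(x)\qquad(t\ge0). \tag{6}$$

If $X$ is smooth, let $J$ be the gradient of $\frac12\|\cdot\|^2$. Then $J(tx)=tJx$ and $\langle Jx,x\rangle=\|x\|^2$. A point $p\in C_i$ equals $P_ix$ if and only if

$$\langle J(x-p),c-p\rangle\le0\qquad\forall c\in C_i. \tag{7}$$

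We also use Kakutani's theorem [10,1]: a real Banach space of dimension at least three is a Hilbert space if each of its two dimensional subspaces is the range of a linear projection of norm one. The exceptional role of planes is familiar from the theory of nonexpansive retractions [11].

**Theorem 1.** Let $X$ be smooth, strictly convex and reflexive. The following are equivalent.

a) Statement (3) holds for all finite families of closed convex sets and all weights.

b) $F(\lambda)$ is convex for any three closed half spaces with equal weights.

c) $X$ is a Hilbert space or $\dim X=2$.

**Proof:** Clearly a) implies b).

b) $\Rightarrow$ c). Suppose c) fails. By Kakutani's theorem, some two dimensional subspace $E$ is not the range of a projection of norm one. Let $K\subset X$ be the annihilator of $J(E)$. Then $\|u+k\|\ge\|u\|$ for $u\in E$, $k\in K$. If $K$ had codimension at most two, we would have $X=E\oplus K$, and the projection on $E$ along $K$ would have norm one.

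So there are $u_1,u_2,u_3\in E$ with $Ju_1,Ju_2,Ju_3$ linearly independent. No two of the $u_i$ are parallel. After rescaling them we may assume $u_1+u_2+u_3=0$, and up to a factor this is their only linear relation.

Put $t_i(x)=\langle Ju_i,x\rangle/\|u_i\|^2$ and $C_i=\{x:t_i(x)\le0\}$. By (7), $y_i(x)=t_i(x)^+u_i$. For equal weights,

$$F(\lambda)=\{x:t_1(x)^+=t_2(x)^+=t_3(x)^+\}.$$

The map $(t_1,t_2,t_3)$ is onto $\mathbb R^3$. Points with images $(2,2,2)$ and $(0,0,-1)$ belong to $F(\lambda)$, and their midpoint does not.

c) $\Rightarrow$ a). The Hilbert case is [9], so let $\dim X=2$. Given $v\ne0$, choose $u\ne0$ with $\langle Ju,v\rangle=0$, for instance a point of least norm on a line parallel to $v$ which misses the origin. Let $\ell_v$ be the linear functional with $\ell_v(v)=1$, $\ell_v(u)=0$. For every $s$, the strictly convex function $t\mapsto\|tv+su\|^2$ has zero derivative at $t=0$. Hence

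$$\operatorname{sign}\langle Jw,v\rangle=\operatorname{sign}\ell_v(w)\qquad\forall w\in X. \tag{8}$$

Take $z\in F(\lambda)$ and $x\ne z$, and let $v=x-z$.

Suppose $x\in F(\lambda)$. Put $w_i=y_i(x)-y_i(z)$ and $q_i=P_ix-P_iz=v-w_i$. By (7),

$$\langle Jy_i(z),q_i\rangle\le0\le\langle Jy_i(x),q_i\rangle.$$

If $q_i\ne0$, then (8) gives $\ell_{q_i}(w_i)\ge0$, and so $\langle Jw_i,q_i\rangle\ge0$. The last inequality is trivial when $q_i=0$. Thus $\langle Jw_i,v\rangle\ge\|w_i\|^2$, and by (8), $\ell_v(w_i)>0$ unless $w_i=0$. Since $\sum\lambda_iw_i=0$, all the $w_i$ vanish. Therefore $x-y_i(z)=P_ix\in C_i$.

Conversely, suppose $x-y_i(z)=P_iz+v\in C_i$ for all $i$. By (7) and (8), $\ell_v(y_i(z))\le0$. The weighted sum of these numbers is zero, so each vanishes, and $\langle Jy_i(z),v\rangle=0$. Now (7) gives $P_ix=P_iz+v$. Hence $y_i(x)=y_i(z)$ and $x\in F(\lambda)$. ∎

Although (3) is lost in dimension three, (4) survives. The reason is that the fields $y_i$, which we do not assume differentiable, have positive divergence outside $C_i$ in a weak sense.

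**Lemma 1.** Let $\mathbb R^n$ carry a strictly convex norm. Let $K$ be a nonempty closed convex set and $y(x)=x-P_Kx$. For every nonnegative $\varphi\in C_c^\infty(\mathbb R^n)$,

$$-\int_{\mathbb R^n}\langle y,\nabla\varphi\rangle\,dx\ \ge\int_{\mathbb R^n\setminus K}\varphi\,dx. \tag{9}$$

**Proof:** First replace $\|\cdot\|^2$ by an even $C^2$ function $h$ with $\nabla^2h\ge\eta I$, $\eta>0$. Let $p(x)$ minimize $h(x-\cdot)$ on $K$, and let $y(x)=x-p(x)$. Optimality means

$$\langle\nabla h(y(x)),c-p(x)\rangle\le0\qquad\forall c\in K. \tag{10}$$

Denote by $\Delta$ the increment between two points. Adding two instances of (10) gives $\langle\Delta\nabla h(y),\Delta p\rangle\ge0$, so

$$\eta|\Delta y|^2\le\langle\Delta\nabla h(y),\Delta y\rangle\le\langle\Delta\nabla h(y),\Delta x\rangle. \tag{11}$$

The map $y$ is locally bounded, because $h(y(x))\le h(x-c)$. By (11) it is locally Lipschitz, and hence differentiable almost everywhere.

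At a point of differentiability, put $A=p'(x)$ and $B=\nabla^2h(y(x))$. Then $\langle B(v-Av),Av\rangle\ge0$ for all $v$. So $A$ is a contraction for the inner product defined by $B$, and its eigenvalues have modulus at most one. In particular $\operatorname{tr}A\le n$.

If $x\notin K$, then $y(x)\neq0$ and so $\nabla h(y(x))\ne0$. Taking $c=p(x+tv)$ in (10) and letting $t\to0$ from both sides gives $A^*\nabla h(y(x))=0$. Thus $A$ is singular and $\operatorname{tr}A\le n-1$.

We have shown that $\operatorname{div}y\ge0$ almost everywhere, and $\operatorname{div}y\ge1$ almost everywhere outside $K$. Integration by parts gives (9) for this $y$.

Now take $h_k=\|\cdot\|^2*\chi_k+|\cdot|^2/k$, where the $\chi_k$ are nonnegative even mollifiers. Then $h_k\ge\|\cdot\|^2$ and $h_k\to\|\cdot\|^2$ locally uniformly. The corresponding fields satisfy $\|y^{(k)}(x)\|^2\le h_k(x-c)$ for all $c\in K$. They are therefore locally uniformly bounded, and by uniqueness of nearest points they converge pointwise to $x-P_Kx$. Dominated convergence completes the proof. ∎

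**Theorem 2.** Let $X$ be strictly convex and reflexive, and let $C=\emptyset$. Then $F(\lambda)$ has empty interior in each of the following cases:

a) $\dim X<\infty$;

b) $C_i+M=C_i$ for all $i$, where $M$ is a closed subspace of finite codimension (for instance, the $C_i$ are closed half spaces);

c) $X=\ell_p$, $1<p<\infty$;

d) $m=2$.

**Proof:** Suppose $F(\lambda)$ contains an open ball $U$.

a) Take $\varphi\ge0$ supported in $U$, and add the inequalities (9) with weights $\lambda_i$. The left side vanishes by (2). Hence each open set $U\setminus C_i$ is empty, contrary to $C=\emptyset$.

b) Let $\pi:X\to X/M$ be the quotient map. Every coset has an element of least norm, so $X/M$ is strictly convex. The sets $\pi C_i$ are closed and convex, with empty intersection. Since

$$\operatorname{dist}(\pi x,\pi C_i)=\|y_i(x)\|\ge\|\pi y_i(x)\|,$$

the projection of $\pi x$ on $\pi C_i$ is $\pi P_ix$. So the open set $\pi U$ consists of fixed points of the quotient system, contrary to a).

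c) The function $f_i=\frac1p\|y_i\|^p$ is convex and continuous. It is majorized by the differentiable function $\frac1p\|\cdot-P_ix\|^p$, with equality at $x$. So $f_i$ is Gâteaux differentiable, and its $k$-th partial derivative is $|y_{ik}|^{p-1}\operatorname{sign}y_{ik}$, where $y_{ik}$ is the $k$-th coordinate of $y_i$.

By convexity, $y_{ik}$ is nondecreasing in the direction of the unit vector $e_k$. Since $\sum\lambda_iy_{ik}=0$ on $U$, each $y_{ik}$ is constant on segments of $U$ parallel to $e_k$. Hence $f_i$ is affine on those segments.

Let $x\in U$ and $v=\sum_{k\le N}v_ke_k$. The point $x+tv$ is the mean of the points $x+Ntv_ke_k$. For small $|t|$ this gives

$$f_i(x+tv)\le f_i(x)+t\langle\nabla f_i(x),v\rangle,$$

and convexity forces equality. So $f_i$ is affine on all segments of $U$ with finitely supported direction, and by density it is affine on $U$. But (6) gives $f_i(x+ty_i(x))=(1+t)^pf_i(x)$ for small $|t|$. Thus $f_i=0$ on $U$ for all $i$, contrary to $C=\emptyset$.

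d) For $x\in U$ put $v=\lambda_1y_1(x)=-\lambda_2y_2(x)$. Then $v\ne0$, since $x\notin C$. By (6), for small $t>0$,

$$\lambda_1y_1(x+tv)+\lambda_2y_2(x+tv)=(1+t\lambda_1)v-(1-t\lambda_2)v=tv\ne0.$$

This contradicts $x+tv\in U$. ∎

We end the section with the lower bound. It allows any weights and any closed convex sets, and it requires no smoothness.

**Theorem 3.** Let $X$ be a Hilbert space with a strictly convex norm of distortion at most $D$. If $C\ne X$ and $F(\lambda)=X$, then $m\ge3$ and

$$D\ge\frac m{m-2}.$$

**Proof:** Sets equal to $X$ may be discarded and the weights renormalized. This only strengthens the conclusion, so assume $C_i\ne X$ for all $i$. For $x\ne0$ define

$$\tau_i(x)=\frac{|y_i(x)|^2-|P_ix|^2}{|x|^2}=\frac{2\langle y_i(x),x\rangle}{|x|^2}-1,$$

and let

$$\sigma_i=\max\Big\{1,\,-\liminf_{|x|\to\infty}\tau_i(x)\Big\}.$$

We claim that

$$\sigma_i\le D,\qquad\limsup_{|x|\to\infty}\tau_i(x)\ge\sigma_i. \tag{12}$$

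For the first inequality, fix $c\in C_i$ and write $y=y_i(x)$, $q=P_ix-c$. Suppose $\langle y,q\rangle=-\kappa|y||q|<0$. Taking $t=\kappa|y|/|q|$ in (5) gives $|y|\le D\sqrt{1-\kappa^2}\,|y|$, so $D\kappa\le\sqrt{D^2-1}$. Therefore, whatever the sign of $\langle y,q\rangle$,

$$-2D\langle y,q\rangle\le2\sqrt{D^2-1}\,|y||q|\le(D+1)|y|^2+(D-1)|q|^2.$$

Since $y+q=x-c$, this is equivalent to $2\langle y,x-c\rangle\ge(1-D)|x-c|^2$. Also $|y|\le D|x-c|$. Dividing by $|x|^2$ and letting $|x|\to\infty$, we get $\liminf\tau_i\ge-D$.

For the second inequality, take $x\notin C_i$. By (6), $\tau_i(P_ix+ty_i(x))\to1$ as $t\to\infty$. This settles the case $\sigma_i=1$.

Now let $\sigma_i>1$, and consider any $x$ with $\tau_i(x)<-1$. Write $p=P_ix$, $y=y_i(x)$. Then $y\ne0$ and $\rho=|p|/|y|>1$. The point $x'=p+\rho^2y$ also has projection $p$, by (6). Direct computation gives

$$|x'|=\rho|x|>|x|,\qquad\tau_i(x')=-\tau_i(x).$$

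Apply this to a sequence with $|x|\to\infty$ and $\tau_i(x)\to-\sigma_i$. This proves (12).

Since $F(\lambda)=X$, we have $\sum\lambda_j\tau_j(x)=-1$ for all $x\ne0$. By (12) and the definition of $\sigma_j$,

$$\lambda_i\sigma_i\le-1+\sum_{j\ne i}\lambda_j\sigma_j.$$

With $\sigma=\sum\lambda_j\sigma_j$, this reads $1+2\lambda_i\sigma_i\le\sigma$. Summing over $i$ gives $m\le(m-2)\sigma$. As $1\le\sigma\le D$, the theorem follows. ∎

## 3. Results on $F(\lambda)$ in the affine case

The next lemma supplies the linear parts of the maps $y_i$. Its first step is the reflection construction for orthogonal projections with scalar sum, used by Kruglyak, Rabanovich and Samoilenko [12].

**Lemma 2.** Let $m\ge5$ and $D_m=\sqrt{m/(m-4)}$. There are linear idempotents $Q_1,\dots,Q_m$ on $H=\ell_2$ and unit vectors $w_1,\dots,w_m$ such that:

a) $\sum Q_i=0$, $\ |Q_i|\le D_m$ and $\bigcap\ker Q_i=\{0\}$;

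b) $Q_iw_i=Q_i^*w_i=w_i$, $\ \sum w_i=0$ and $\langle w_i,w_j\rangle=-1/(m-1)$ for $i\ne j$;

c) if $m\ge12$, then $|Q_jx|\le0.9|x|$ for $x$ in the range of $Q_i$ and $j\ne i$.

**Proof:** Let $\alpha$ be the smaller root of $\alpha(m-\alpha)=m$. Define $s,c>0$ by $s^2=\alpha/(m-2\alpha)$ and $c^2=1+s^2$. Then

$$s^2+c^2=D_m,\qquad\frac{s^2}{c^2}=\frac\alpha{m-\alpha}=\alpha-1. \tag{13}$$

The function $\psi(t)=(m-t)/(m-1-t)$ increases on $[0,\alpha]$ and fixes $\alpha$. So the numbers $\alpha_0=\psi(0)$, $\alpha_{k+1}=\psi(\alpha_k)$ lie in $(1,\alpha]$.

*Step 1.* We construct Euclidean spaces $W_k$, orthogonal projections $\Pi_i^k$ on $W_k$, and linear maps $T_i^k:W_k\to W_{k+1}$. Writing $E_i^k=I-\Pi_i^k$, we require

$$\sum_i\Pi_i^k=\alpha_kI,\qquad(T_i^k)^*T_i^k=E_i^k,\qquad T_i^k(T_i^k)^*=\Pi_i^{k+1},\qquad\sum_iT_i^k=0. \tag{14}$$

Let $w_1,\dots,w_m$ be the vertices of a regular simplex inscribed in the unit sphere of $W_0=\mathbb R^{m-1}$. Let $\Pi_i^0$ project on $\mathbb Rw_i$. Then $\sum\Pi_i^0=\frac m{m-1}I=\alpha_0I$.

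Given $W_k$ and the $\Pi_i^k$, put $\beta=m-\alpha_k>1$. Let $V$ be the external orthogonal sum of the spaces $E_i^kW_k$. Let $L_i:W_k\to V$ place $E_i^kw$ in the $i$-th summand, and let $L=\sum L_i$. Then

$$L_i^*L_i=L^*L_i=E_i^k,\qquad L^*L=\beta I,\qquad\sum_iL_iL_i^*=I.$$

Define $W_{k+1}=\ker L^*$. The orthogonal projection of $V$ on it is $R=I-LL^*/\beta$. Put

$$T_i^k=\sqrt{\frac\beta{\beta-1}}\,RL_i,\qquad\Pi_i^{k+1}=T_i^k(T_i^k)^*.$$

The relations above give $(T_i^k)^*T_i^k=E_i^k$, so $\Pi_i^{k+1}$ is an orthogonal projection. They also give $\sum\Pi_i^{k+1}=\frac\beta{\beta-1}I=\alpha_{k+1}I$. Finally, $RL=0$ gives $\sum T_i^k=0$.

*Step 2.* Define $s_k\ge0$, $c_k\ge1$ by

$$s_0=0,\qquad c_k^2=1+s_k^2,\qquad(m-\alpha_k)s_{k+1}^2=\alpha_kc_k^2. \tag{15}$$

By (13) and induction, $s_k\le s$ and $c_k\le c$.

Let $H$ be the Hilbert sum of the $W_k$. For each fixed $i$, it is the orthogonal sum of $\mathbb Rw_i$ and the blocks

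$$E_i^kW_k\oplus\Pi_i^{k+1}W_{k+1}=\{e+T_i^kf:\ e,f\in E_i^kW_k\},\qquad k\ge0.$$

Put $Q_iw_i=w_i$, and on the $k$-th block put

$$Q_i(e+T_i^kf)=s_{k+1}g+c_{k+1}T_i^kg,\qquad g=c_{k+1}f-s_{k+1}e. \tag{16}$$

This is idempotent because $c_{k+1}^2-s_{k+1}^2=1$, and its norm is at most $s_{k+1}^2+c_{k+1}^2\le D_m$. Statement b) is now clear.

For $x=(x_k)\in H$, the component of $Q_ix$ in $W_k$ is

$$c_k^2\Pi_i^kx_k-s_{k+1}^2E_i^kx_k+s_{k+1}c_{k+1}(T_i^k)^*x_{k+1}-s_kc_kT_i^{k-1}x_{k-1},$$

where the last term is absent for $k=0$. By (14) and (15), the sum over $i$ is zero. Nonzero idempotent matrices have positive trace, so $H$ is infinite dimensional, and we identify it with $\ell_2$.

Suppose $Q_ix=0$ for all $i$. Then $\Pi_i^0x_0=0$ for all $i$, so $x_0=0$. If $x_k=0$, then (16) gives $\Pi_i^{k+1}x_{k+1}=0$ for all $i$, so $x_{k+1}=0$. This proves a).

*Step 3.* Let $\Pi_i=\bigoplus_k\Pi_i^k$, so that $\sum\Pi_i\le\alpha I$. Take unit vectors $u,v$ in the ranges of $\Pi_i,\Pi_j$, with $i\ne j$. The sum of the orthogonal projections on $\mathbb Ru$ and $\mathbb Rv$ is at most $\alpha I$, and it has the eigenvalue $1+|\langle u,v\rangle|$. Hence $|\Pi_j\Pi_i|\le\alpha-1=s^2/c^2$.

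Let $x$ be in the range of $Q_i$. By (16), $|x-\Pi_ix|\le s|x|$, so $|\Pi_jx|\le(s^2/c^2+s)|x|$. Applying (16) with $j$ in place of $i$, we obtain

$$|Q_jx|\le\sqrt{D_m}\,\big(c|\Pi_jx|+s|x|\big)\le\sqrt{D_m}\,\Big(\frac{s^2}c+cs+s\Big)|x|.$$

For $m\ge12$ we have $D_m<1.225$. Since $D_m=1+2s^2$, this gives $s<0.336$ and $c<1.055$. The last factor is then less than $1.107\,(0.113+0.355+0.336)<0.9$. ∎

Call an equivalent norm on $H$ *regular* if its square is strongly convex, and is of class $C^\infty$ with bounded second derivative away from the origin. The map $J$ of a regular norm is Lipschitz and strongly monotone. In particular, a regular norm is uniformly convex and uniformly smooth.

The following lemma is a version of the usual device for smoothing a maximum of norms.

**Lemma 3.** Let $q_0,\dots,q_m$ be squares of equivalent Hilbert norms on $H$, and let $0<\theta<1$. There is a regular norm such that

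$$\max_jq_j(x)\le\|x\|^2\le\theta^{-1}\max_jq_j(x), \tag{17}$$

and such that $\|x\|^2=q_i(x)$ whenever $q_j(x)\le\theta q_i(x)$ for all $j\ne i$.

**Proof:** Choose $\gamma\in(0,1)$ with $(1-\gamma)/(1+\gamma)=\theta$. Let $\xi_0,\dots,\xi_m$ be independent random variables of mean one, with a $C^\infty$ density $\chi$ supported in $[1-\gamma,1+\gamma]$. Define

$$\Psi(t)=\mathbb E\max_j\xi_jt_j,\qquad\|x\|^2=\Psi\big(q_0(x),\dots,q_m(x)\big).$$

This is a norm, being a quadratic mean of norms. The inequalities (17) follow from $\mathbb E\xi_j=1$ and $\xi_j\le\theta^{-1}$. If $q_j(x)\le\theta q_i(x)$ for all $j\ne i$, the maximum is always attained at $i$, so $\|x\|^2=q_i(x)$.

For some fixed $\eta>0$, all the functions $\xi_jq_j-\eta|\cdot|^2$ are convex. Hence so is $\|\cdot\|^2-\eta|\cdot|^2$. The formula

$$\Psi(t)=\int\max_ju_j\ \prod_jt_j^{-1}\chi(u_j/t_j)\,du$$

shows that $\Psi$ is $C^\infty$ on the open positive orthant. For $|x|=1$, the vector $(q_j(x))_j$ stays in a compact subset of that orthant. So the second derivative of $\|\cdot\|^2$ is bounded on the unit sphere, and by homogeneity on $H\setminus\{0\}$. ∎

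Both of our examples use the closed affine subspaces

$$C_i=\{x\in H:Q_ix=w_i\}\qquad(1\le i\le m). \tag{18}$$

They are nonempty, since $w_i\in C_i$. If $x\in C_i$, then $\langle w_i,x\rangle=\langle w_i,Q_ix\rangle=1$. As $\sum w_i=0$, it follows that $C=\emptyset$.

The next lemma localizes the known relation between linear metric projections and complementary projections of norm one (cf. [14]).

**Lemma 4.** Give $H$ the norm of Lemma 3, and fix $i\ge1$. Assume $q_i(Q_iv)\le q_i(v)$ for all $v\in H$. If $r=Q_ix-w_i$ satisfies $q_j(r)\le\theta q_i(r)$ for all $j\in\{0,\dots,m\}$, $j\ne i$, then $y_i(x)=r$.

**Proof:** We have $x-r\in C_i$. For any $p\in C_i$ we have $Q_i(x-p)=r$, and so

$$\|x-p\|^2\ge q_i(x-p)\ge q_i(r)=\|r\|^2.\qquad∎$$

**Theorem 4.** For every $\delta>0$ there are a regular norm on $\ell_2$ of distortion at most $1+\delta$, and five closed affine subspaces with empty intersection, such that $F(\lambda)$ contains a ball when the weights are equal.

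**Proof:** Use Lemma 2 and (18) with $m=5$. Choose $\theta\in(\frac12,1)$ with $\theta^{-3/2}\le1+\delta$. For $1\le i\le5$, write $x^{(i)}=x-\langle w_i,x\rangle w_i$ and define

$$q_i(x)=\langle w_i,x\rangle^2+\tfrac1{64}\Big(|Q_ix^{(i)}|^2+|x^{(i)}-Q_ix^{(i)}|^2\Big).$$

Let $q_0(x)=\theta^2|x|^2$. By Lemma 2 b), $Q_i$ commutes with the orthogonal projection on $\mathbb Rw_i$, so $q_i(Q_ix)\le q_i(x)$. Since $|Q_i|\le\sqrt5$,

$$q_i(x)\le\langle w_i,x\rangle^2+\tfrac14|x^{(i)}|^2\le|x|^2.$$

The norm of Lemma 3 therefore satisfies $\theta^2|x|^2\le\|x\|^2\le\theta^{-1}|x|^2$, and has the required distortion.

At the point $-w_i$ we have $q_i=1$, $\ q_0=\theta^2<\theta$, and $q_j\le\frac1{16}+\frac14<\theta$ for the remaining $j$. By continuity, Lemma 4 applies to every $i$ and every $x$ in some ball around the origin. On that ball,

$$\sum_iy_i(x)=\sum_i(Q_ix-w_i)=0.\qquad∎$$

For affine subspaces and regular norms, five is the least possible number. To see this we use the theorem of Aronszajn, Christensen and Mankiewicz [7, Theorem 6.42]: a Lipschitz map between separable Hilbert spaces is Gâteaux differentiable on a dense set. The algebraic part of the proof is a weighted form of the result of [4] on four idempotents.

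**Proposition 1.** Let $\ell_2$ carry a regular norm. For at most four closed affine subspaces with empty intersection, and for any weights, $F(\lambda)$ has empty interior.

**Proof:** The argument of (11), with $J$ in place of $\nabla h$, shows that the $y_i$ are Lipschitz. Suppose $F(\lambda)$ has an interior point. Then it has one, say $x$, at which all the $y_i$ have Gâteaux derivatives $Z_i$.

Let $M_i=C_i-C_i$. The map $y_i$ is invariant under translations by $M_i$, and the increments of $P_i$ lie in $M_i$. So $Z_i$ is an idempotent with kernel $M_i$. Moreover $\sum\lambda_iZ_i=0$. It suffices to show that all the $Z_i$ vanish, since then $C_i=\ell_2$ for all $i$.

Add zero idempotents with positive coefficients, if necessary, to have four terms, and complexify. Put

$$A=\lambda_1Z_1+\lambda_2Z_2=-\lambda_3Z_3-\lambda_4Z_4,\qquad K=Z_1Z_2-Z_2Z_1,\qquad a=\lambda_1+\lambda_2.$$

We have $KZ_j=(I-Z_j)K$ for $j=1,2$, and hence $KA=(a-A)K$. The same relations show that the left multiples of $K$ form a two-sided ideal in the unital algebra generated by $Z_1,Z_2$. Modulo this ideal the two idempotents commute. Therefore, for some bounded operator $B$,

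$$A(A-\lambda_1)(A-\lambda_2)(A-a)=BK. \tag{19}$$

Let $z$ maximize $|\operatorname{Re}z|$ on the spectrum of $A$. It is a boundary point of the spectrum, so there are unit vectors $v_n$ with $(A-z)v_n\to0$. Suppose $z\ne0$ and $\operatorname{Re}z\le0$. By (19), $|Kv_n|$ is eventually bounded away from zero. Also

$$\big(A-(a-z)\big)Kv_n=-K(A-z)v_n\to0.$$

So $a-z$ is in the spectrum, contrary to the choice of $z$. The case $\operatorname{Re}z>0$ is excluded in the same way, using $-A$, $Z_3$ and $Z_4$. Thus every maximizer is zero, and the spectrum of $A$ is $\{0\}$.

It follows that $K=(a-A)^{-n}KA^n\to0$, so $Z_1$ and $Z_2$ commute. On the range of $Z_1$ we then have $A=\lambda_1+\lambda_2Z_2$, which has a positive eigenvalue unless that range is $\{0\}$. Hence $Z_1=0$, and by symmetry all the $Z_i$ vanish. ∎

We come to the main result. Let $m(\delta)$ be the least $m$ for which $C=\emptyset$ and $F(\lambda)=X$ can hold together. The minimum is over all Hilbert spaces with a strictly convex norm of distortion at most $1+\delta$, all families of $m$ nonempty closed convex sets, and all weights.

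**Theorem 5.** i) Let $m\ge12$ and $D>\sqrt{m/(m-4)}$. There are a regular norm on $\ell_2$ of distortion at most $D$, and $m$ closed affine subspaces with empty intersection, such that

$$\frac1m\sum_{i=1}^mP_ix=x\qquad\forall x\in\ell_2.$$

For equal weights, this system has exactly one least squares solution.

ii) For $0<\delta\le1/4$,

$$\frac2\delta+2\ \le\ m(\delta)\ <\ \frac2\delta+5.$$

**Proof:** i) Use Lemma 2 and (18). Take $0.9\le\theta<1$ and $0<\epsilon\le0.02$, and define

$$q_0(x)=\theta|x|^2,\qquad q_i(x)=|Q_ix|^2+\epsilon|x-Q_ix|^2\quad(1\le i\le m).$$

By (17), the norm of Lemma 3 has distortion at most

$$\theta^{-1}\big(D_m^2+\epsilon(1+D_m)^2\big)^{1/2}.$$

This is at most $D$ when $\theta$ is close to one and $\epsilon$ is small.

Clearly $q_i(Q_ix)\le q_i(x)$. For any $x\in H$, the vector $r=Q_ix-w_i$ lies in the range of $Q_i$. So $q_i(r)=|r|^2$ and $q_0(r)=\theta q_i(r)$. For the remaining $j$, Lemma 2 c) gives

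$$q_j(r)\le(0.81+3.61\,\epsilon)|r|^2\le\theta q_i(r).$$

By Lemma 4, $y_i(x)=Q_ix-w_i$ for every $x\in H$. Since $\sum Q_i=0$ and $\sum w_i=0$, we get $\sum y_i(x)=0$ on the whole space.

Finally, by Lemma 2 b),

$$\sum_i\|y_i(x)\|^2=\sum_i|Q_ix-w_i|^2=m+\sum_i|Q_ix|^2.$$

By Lemma 2 a), the origin is the only minimizer.

ii) Let $D=1+\delta$. Theorem 3 gives $m(\delta)\ge2D/(D-1)=2/\delta+2$.

For $m\geq5$, the condition $D>\sqrt{m/(m-4)}$ is equivalent to

$$m>\frac{4D^2}{D^2-1}=\frac2\delta+2+\frac{2D}{D+1}. \tag{20}$$

The last term lies strictly between $1$ and $2$. So the least integer $m$ satisfying (20) obeys $2/\delta+3<m<2/\delta+5$. Since $\delta\le1/4$, we have $m\ge12$, and i) applies. ∎

In the system of Theorem 5, the simultaneous projection method stands still at every starting point, although the least squares solution is unique. Theorem 2 shows why infinite dimension is needed: in finite dimension the divergences of the $y_i$ are nonnegative and cannot cancel. In the example, (15) offsets the positive contribution on each $W_k$ at the cost of a new one on $W_{k+1}$, and there is no last space at which it remains.

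Two questions are left open. Our bounds allow three values for $m(\delta)$, and we have not decided among them. We also do not know whether (4) can fail for three or four convex sets that are not all affine.
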